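\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{{\bf 1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Sharp deviations for the peeling algorithm]{Sharp deviations and critical behavior of the peeling wavelet denoising algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note determines the exact exponential order of the error probability for the peeling algorithm in wavelet denoising. For $N$ generalized Gaussian coefficients with shape parameter $u$, Lacaux, Muller, Ranta and Tindel gave the bound $A\exp(-\ga N^{(1-2\al)u/4})$ for the probability that the squared threshold misses its theoretical value by $N^{-\al}$. We show that the true power of $N$ is $1-2\al$ for every $u$, and we compute the constant in front of it as a function of the number of steps. When $u<2$, this constant reflects a hierarchy of large deviation speeds, equal to $N^{1-(1-u/2)^k}$ at step $k$. We also solve the critical case, which had been left open: the threshold then vanishes with probability tending to $1/2$, and has an explicit limit law on the scale $N^{-1/4}$.
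\end{abstract}

\maketitle

\section{Introduction}

Thresholding is a standard way of removing noise from a signal. One expands the observation $z$ in a wavelet basis, keeps those of its coefficients $\{z(q);\,q\le N\}$ which exceed a certain level in absolute value, and discards the others (see \cite{DJ}). The quality of the result depends on this level, which one would like to read from the data. The \emph{peeling} algorithm, which comes from biomedical applications \cite{CW,HP}, does so by repeatedly removing the coefficients that are large compared with the energy of the remaining ones. In the fixed point form of \cite{RHLW} (see also \cite{AFS}), and in terms of $Y(q)=z(q)^2$ and of the squared thresholds $U_n$, it reads as follows.
\begin{enumerate}
\item Choose a constant $F>0$, start from $U_0=+\infty$, and iterate
\begin{equation}\label{eq:algo}
U_{n+1}=g_N(U_n),\quad\mbox{where}\quad g_N(x)=\frac{F^2}{N}\sum_{q\le N}Y(q)\,\1_{\{Y(q)<x\}}.
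\end{equation}
\item Since $g_N$ is nondecreasing, $(U_n)$ is nonincreasing. It reaches its limit $U_f$ in at most $N+1$ steps. Keep the coefficients such that $Y(q)\ge U_f$.
\end{enumerate}

\smallskip

The probabilistic study of \eqref{eq:algo} is due to Lacaux, Muller, Ranta and Tindel \cite{LMRT}. They consider independent generalized Gaussian coefficients, with density proportional to $\exp(-|\beta x|^u)$, and exhibit a critical constant $F_c$. For $F>F_c$, let $x^*$ be the largest fixed point of $g=\E[g_N]$, and let $M=g'(x^*)$. Their main result \cite[Theorem 3.3]{LMRT} states that if $\al<1/2$, $C>1/|\ln M|$ and $n=[C\al\ln N]+1$, then
\begin{equation}\label{eq:old}
\PP\big(|U_n-x^*|\ge N^{-\al}\big)\le A\exp\big(-\widetilde\ga\,N^{(1-2\al)u/4}\big)
\end{equation}
for some positive constants $A,\widetilde\ga$. The journal version \cite{LMRT2} carries out the analysis for a generalized Gaussian signal corrupted by an independent Gaussian noise.

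\smallskip

The bound \eqref{eq:old} is weakest for small $u$, that is for the sparse signals which motivate the algorithm. To our knowledge no matching lower bound is available, and the case $F=F_c$, set aside in \cite[Remark 3.6]{LMRT}, has not been treated. We address these questions under the following assumption, which contains the models of both \cite{LMRT} and \cite{LMRT2} with $v=\min(u/2,1)$.

\begin{hypothesis}\label{hyp}
The $Y(q)$ are independent copies of a random variable $Y$ which has a positive $C^1$ density on $(0,\infty)$, and one of the following conditions holds.
\begin{itemize}
\item[(L)] $\E[e^{\la Y}]<\infty$ for some $\la>0$. In this case we set $v=1$.
\item[(H)] $-\ln\PP(Y\ge y)\sim b\,y^v$ as $y\to\infty$, for some $b>0$ and $v\in(0,1)$.
\end{itemize}
\end{hypothesis}

We also need nondegeneracy conditions on $g$, which are given at Section \ref{sec:det} and always hold in the model of \cite{LMRT}. Our three main results can be summarized as follows.

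\smallskip

\noindent\textbf{(1)} For $F>F_c$ and any precision $t$ with $N^{-1/2}\ll t\ll1$, we compute $\ln\PP(|U_n-x^*|\ge t)$ up to an error $o(Nt^2)$, uniformly in the number of steps (Theorem \ref{thm:main}). In particular, for $0<\al<1/2$ and an explicit variance $s^2$, the relation
\begin{equation}\label{eq:new}
\ln\PP\big(|U_n-x^*|\ge N^{-\al}\big)\sim-\frac{N^{1-2\al}}{2s^2}
\end{equation}
holds \emph{if and only if} $n-\al\ln N/|\ln M|\to+\infty$. This improves the power of $N$ in \eqref{eq:old} for all $u<4$, and shows that \eqref{eq:old} cannot hold as stated when $u>4$.

\smallskip

\noindent\textbf{(2)} Heavy tails leave no trace in \eqref{eq:new}, but they can delay the algorithm. Under (H), we prove that the upper large deviations of the $k$\textsuperscript{th} threshold have speed $N^{1-(1-v)^k}$, and we find their exact rate (Proposition \ref{prop:cascade}). They are produced by $k$ groups of large coefficients, on $k$ different scales, which are peeled one at a time. This accounts for an explicit number of lost steps in Theorem \ref{thm:main}. It also implies that a fixed precision is reached with error probability $e^{-cN}$ only after $\ln\ln N/|\ln(1-v)|-O(1)$ steps.

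\smallskip

\noindent\textbf{(3)} We solve the critical case, together with the whole window $F-F_c=O(N^{-1/2})$ (Theorem \ref{thm:crit}). There the algorithm needs of the order of $N^{1/4}$ steps and its fluctuations are of order $N^{-1/4}$. We obtain their limit law, their moderate deviations and the limiting probability that $U_f=0$.

\smallskip

Several of our tools have precedents. The linearization of an iterated trimming procedure near its fixed point was developed, at the level of convergence in probability, by Johansen and Nielsen \cite{JN}; see \cite{Jiao} for recent work. The first speed $N^v$ of our hierarchy is the classical one for sums, due to Nagaev \cite{Nag}. Short proofs by truncation, and rate functions which balance a large jump against a Gaussian cost, are given in \cite{BKLP}, while sums truncated at one deterministic level are studied in \cite{KLP}. The additional difficulty here is that each truncation level is generated by the same sample. Finally, Gaussian critical windows and slow passages near a tangency are familiar for fiber bundles \cite{Dan,PH} and for bootstrap percolation \cite{JLTV}.

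\smallskip

Some questions remain open. Our deviation estimates are logarithmic, and we do not compute prefactors. Nor do we consider dependent coefficients or the estimation of $u$.

\smallskip

The article is organized as follows. Section \ref{sec:det} deals with the deterministic map $g$. The deviation estimates and limit theorems are proved at Section \ref{sec:proba}, and Section \ref{sec:impl} draws some consequences for the use of the algorithm.

\section{Critical constants and deterministic dynamics}\label{sec:det}

Hypothesis \ref{hyp} is in force throughout. The letters $c,C$ denote positive constants which may change from line to line, and which depend neither on $N$ nor on the number of steps. We write $a\ll a'$ for $a=o(a')$, and $a\asymp a'$ when $a/a'$ stays between two such constants. Set
$$
m(x)=\E[Y\1_{\{Y<x\}}],\qquad g=F^2m,\qquad g_\infty=g(\infty)=F^2\,\E[Y].
$$
The function $g$ is of class $C^2$ on $(0,\infty)$, with $g'>0$. Its iterates are denoted by $g^{\circ j}$, and we set $x_j=g^{\circ j}(\infty)$, so that $x_1=g_\infty$.

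The ratio $m(x)/x$ tends to $0$ at $0$ and at $\infty$. The critical constant is
$$
F_c=\Big(\max_{x>0}\frac{m(x)}{x}\Big)^{-1/2}.
$$
If $F>F_c$, then $g$ has a largest fixed point $x^*\in(0,g_\infty)$ and $g(x)<x$ for $x>x^*$. Hence $M=g'(x^*)\in(0,1]$. Our nondegeneracy conditions, for the supercritical and critical cases respectively, are the following.
\begin{itemize}
\item[(S)] $F>F_c$ and $M<1$.
\item[(C)] The ratio $m(x)/x$ has a unique maximizer $x_c$, and $m''(x_c)<0$.
\end{itemize}
If $M=1$, then $F^{-2}$ is a critical value of $m(x)/x$. By Sard's theorem, (S) therefore holds for almost every $F>F_c$. More can be said in the usual models.

\begin{lemma}
Let $z$ be generalized Gaussian with parameters $\beta,u$, or the sum of such a variable and an independent centered Gaussian noise. Then $Y=z^2$ satisfies Hypothesis \ref{hyp} with $v=\min(u/2,1)$, and with $b=\beta^u$ when $u<2$. If there is no noise, or if $u\ge1$, then {\rm(C)} holds and {\rm(S)} holds for all $F>F_c$.
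\end{lemma}

\begin{proof}
If $p$ is the density of $z$, that of $Y$ is $p(\sqrt y)/\sqrt y$, which is positive and smooth. Write $z=z_1+z_2$, where $z_2$ is the noise. For $u\ge2$, (L) follows from $Y\le2z_1^2+2z_2^2$. For $u<2$, (H) follows by letting $\ep\to0$ in
$$
\tfrac12\PP(|z_1|\ge r)\le\PP(|z|\ge r)\le\PP(|z_1|\ge(1-\ep)r)+\PP(|z_2|\ge\ep r).
$$

Next, $m'(r^2)=rp(r)$. In the two cases of the last assertion, $1/r+p'(r)/p(r)$ is positive up to some point and negative afterwards. This is explicit without noise, and for $u\ge1$ it holds because $p$ is log-concave. Therefore $xm'(x)-m(x)$, whose derivative is $xm''(x)$, first increases from $0$ and then decreases to $-\E[Y]$. It has a single zero $x_c$, with $m''(x_c)<0$, and it has the sign of the derivative of $m(x)/x$. This gives (C). For $F>F_c$ we get $x^*>x_c$, so that $M=x^*m'(x^*)/m(x^*)<1$.
\end{proof}

The convergence to $x^*$ is described by the classical linearization of Koenigs, whose short proof we recall.

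\begin{lemma}\label{lem:koenigs}
Assume {\rm(S)}. As $j\to\infty$, $M^{-j}(g^{\circ j}(w)-x^*)$ converges uniformly in $w\in[x^*,\infty]$ to a finite, continuous, nondecreasing function $\Psi(w)$. Moreover $\Psi>0$ on $(x^*,\infty]$ and $\Psi\circ g=M\Psi$.
\end{lemma}

\begin{proof}
We have $x^*\le g^{\circ j}(w)\le x_j$, and $x_j$ decreases to $x^*$, geometrically since $M<1$. The function $\phi(x)=(g(x)-x^*)/(M(x-x^*))$, with $\phi(x^*)=1$, is continuous and positive on $[x^*,g_\infty]$, and $\phi(x)=1+O(x-x^*)$. Hence the product in
$$
M^{-j}\big(g^{\circ j}(w)-x^*\big)=M^{-1}\big(g(w)-x^*\big)\prod_{i=1}^{j-1}\phi\big(g^{\circ i}(w)\big)
$$
converges uniformly to a positive limit. All the claims follow.
\end{proof}

\section{Probabilistic analysis of the thresholds}\label{sec:proba}

Besides the inequalities of Hoeffding and Bernstein, we use two classical results. The first is the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}: the empirical distribution function of $n$ i.i.d.\ variables is at uniform distance more than $\eta$ from the true one with probability at most $2e^{-2n\eta^2}$. The second is the moderate deviation principle \cite[Theorem 3.7.1]{DZ}. If $Z$ is the average of $N$ independent copies of a bounded centered variable with variance $s^2>0$, and if $t\to0$ and $Nt^2\to\infty$, then for each $\zeta\in\R$
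\begin{equation}\label{eq:mdp}
\lim_{N\to\infty}\frac{1}{Nt^2}\ln\PP(\pm Z\ge\zeta t)=-\frac{\zeta_+^2}{2s^2},\qquad\mbox{where }\zeta_+=\max(\zeta,0).
\end{equation}

\subsection{Noisy and deterministic dynamics on a bounded interval}

Fix a finite $L>g_\infty$. We write $D_N=g_N-g$, and $\|\cdot\|$ for the supremum norm on $[0,L]$. On this interval the tail of $Y$ plays no role.

\begin{lemma}\label{lem:emp}
Let $I\subset[0,L]$ be an interval, $p=\PP(Y\in I)>0$ and $\eta>0$. Then
$$
\PP\Big(\sup_{x,y\in I}|D_N(y)-D_N(x)|>3F^2L\eta\Big)\le4\exp\Big(-\frac{N\eta^2}{2(p+\eta)}\Big).
$$
In particular, since $D_N(0)=0$, we have $\PP(\|D_N\|>t)\le4e^{-cNt^2}$ for $t\in(0,1]$.
\end{lemma}

\begin{proof}
Let $N_J$ be the number of $Y(q)$ lying in an interval $J$. We have
$$
Y\1_{\{x\le Y<y\}}=\int_0^y\1_{\{\max(x,r)\le Y<y\}}\,dr,
$$
so the supremum is at most $F^2L\sup_{J\subset I}|N_J/N-\PP(Y\in J)|$. By Bernstein's inequality, $|N_I-Np|\le N\eta$ outside an event of probability $2\exp(-N\eta^2/(2p+2\eta))$. Given $N_I$, the points lying in $I$ are i.i.d.\ with the law of $Y$ conditioned on $I$. Thus $\sup_{J\subset I}|N_J-N_I\PP(Y\in J)/p|\le2N\eta$ outside an event of conditional probability $2\exp(-2N^2\eta^2/N_I)$. Using this bound when $N_I\le N(p+\eta)$ and adding the two errors ends the proof.
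\end{proof}

Under (S), set $\omega_\delta(D)=\sup\{|D(x)-D(x^*)|;\,|x-x^*|\le\delta\}$. The following deterministic statement shows that, after many iterations, a perturbation of $g$ acts mainly through its value at $x^*$.

\begin{proposition}\label{prop:lin}
Assume {\rm(S)}. There exist $\eta_0,\delta_0\in(0,1)$ and $C$ with the following properties. Let $G:[0,L]\to\R_+$ and $D=G-g$. If $\|D\|\le\eta_0$, then $G$ maps $[0,L]$ into itself and
\begin{equation}\label{eq:lin1}
|G^{\circ j}(w)-g^{\circ j}(w)|\le C\|D\|\qquad\mbox{for all }w\in[x^*,L],\ j\ge0.
\end{equation}
For each $\delta\in(0,\delta_0]$ there is $j_\delta$, independent of $G$, such that if $\|D\|\le\eta_0\delta$, then for all $w\in[x^*,L]$ and $j\ge j_\delta$,
\begin{equation}\label{eq:lin2}
\Big|G^{\circ j}(w)-g^{\circ j}(w)-\frac{D(x^*)}{1-M}\Big|\le C\big(\delta\|D\|+\omega_\delta(D)\big).
\end{equation}
\end{proposition}

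\begin{proof}
Take $\eta_0\le L-g_\infty$, so that $G\le L$. Choose $\delta_0<\min(1,x^*,L-x^*)$ and $\rho<1$ such that $g'\le\rho$ within distance $\delta_0$ of $x^*$. Choose $j_0$ such that $x_{j_0}\le x^*+\delta_0/2$, and let $\rho_1$ bound $g'$ on $[x^*-\delta_0,L]$. Set $d_j=G^{\circ j}(w)-g^{\circ j}(w)$. As long as $|d_j|\le\delta_0/2$, the mean value theorem gives
$$
|d_{j+1}|\le\rho_1|d_j|+\|D\|\ \mbox{ if }j<j_0,\qquad|d_{j+1}|\le\rho|d_j|+\|D\|\ \mbox{ if }j\ge j_0.
$$
Since $d_0=0$, an induction yields \eqref{eq:lin1}, provided $\eta_0$ is so small that $C\eta_0\le\delta_0/2$.

Now let $j_1$ satisfy $x_{j_1}\le x^*+\delta/2$. For $j\ge j_1$, both orbits lie within distance $\delta$ of $x^*$, where $|g'-M|\le C\delta$. Hence
$$
|d_{j+1}-Md_j-D(x^*)|\le C\delta\|D\|+\omega_\delta(D).
$$
Iterating this relation gives \eqref{eq:lin2} with an additional term $CM^{j-j_1}\|D\|$, which is at most $C\delta\|D\|$ for $j$ large enough.
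\end{proof}

\subsection{Descent from infinity}

It remains to understand how the thresholds enter $[0,L]$. In this subsection $F>0$ is arbitrary. The relevant exponents are
$$
\ga_0=0,\qquad\ga_k=1-(1-v)^k\quad(k\ge1).
$$

\begin{lemma}\label{lem:descent}
There exist $c,L_0>0$ such that for all $N\ge1$, $k\ge1$ and $y\ge L_0$,
$$
\PP(U_k\ge y)\le\exp(-cN^{\ga_k}y^v).
$$
\end{lemma}

\begin{proof}
Choose $c_0>0$ such that $\E[e^{2c_0Y^v}]<\infty$, and set $B=\E[Ye^{c_0Y^v}]$. Let $w>0$ and $\la=c_0w^{v-1}$. Since $\la Y\le c_0Y^v$ on $\{Y<w\}$, we have $\E[\exp(\la Y\1_{\{Y<w\}})]\le1+\la B$. With $c_1=c_0/(2F^2)$, Markov's inequality gives
$$
\PP(g_N(w)\ge y)\le\exp(-c_1Nyw^{v-1})\qquad\mbox{for }y\ge2F^2B.
$$
Let $2c=\min(c_0,2^{(v-1)/v}c_1)$. Take $L_0\ge\max(1,2F^2B)$ so large that $cL_0^v\ge\ln2$ and $x\PP(Y\ge x)\le e^{-c_0x^v}$ for $x\ge L_0$. It is then enough to obtain the bound $2\exp(-2cN^{\ga_k}y^v)$.

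For $k=1$, this bound follows from $\PP(U_1\ge y)\le N\PP(Y\ge Ny)+\PP(g_N(Ny)\ge y)$. If the lemma holds at rank $k$, the choice $w=2^{1/v}N^{1-\ga_k}y$ gives
$$
\PP(U_{k+1}\ge y)\le\PP(U_k\ge w)+\PP(g_N(w)\ge y)\le2\exp(-2cN^{\ga_{k+1}}y^v),
$$
because $\ga_{k+1}=\ga_k+v(1-\ga_k)$. This ends the induction.
\end{proof}

Under (H) these speeds are exact. Define
\begin{equation}\label{eq:K}
K_k=b\,h^{\ga_{k-1}/v}\Big(\frac{N}{F^2}\Big)^{\ga_k},\quad\mbox{where}\quad h=v^{-v}(1-v)^{-(1-v)},
\end{equation}
and note that $K_k\asymp N^{\ga_k}$ uniformly in $k\ge1$.

\begin{proposition}\label{prop:cascade}
Assume {\rm(H)}. Let $k=k_N\ge1$ satisfy $N^{\ga_k}\ll N$, and fix $\Delta>0$. Then
\begin{equation}\label{eq:cascade}
\ln\PP(U_k\ge g_\infty+\Delta)\sim-K_k\Delta^v.
\end{equation}
Moreover, for fixed $\ep\in(0,1)$ and $L>0$, the following holds when $N$ is large.
\begin{itemize}
\item[(i)] Set $R=N^{(1-\ga_k)/3}$ and $S=\sum_{q\le N}Y(q)^v\1_{\{Y(q)\ge R\}}$. Then
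$$
\PP\big(U_k\ge g_\infty+\Delta,\ bS<(1-\ep)K_k\Delta^v\big)\le e^{-cN/R^2}.
$$
\item[(ii)] There are an integer $\nu\ll K_k$ and an event $E$, depending only on $Y(1),\dots,Y(\nu)$, such that $\PP(E)\ge\exp(-(1+\ep)K_k\Delta^v)$. On $E$, these $\nu$ variables exceed $L$ and $U_k\ge\Delta+g_N(L)$.
\end{itemize}
\end{proposition}

\begin{proof}
Observe that $R\to\infty$ and $K_k\asymp N/R^3$.

\smallskip
\noindent{\it Step 1: An optimization problem.} For $Q>0$, set $H_j(Q)=h^{\ga_{j-1}/v}Q^{\ga_j}$. Then $H_1=Q^v$ and $H_{j+1}=hH_j^{1-v}Q^v$. For $H,y>0$, the minimum of $Hw^v+Qyw^{v-1}$ over $w>0$ equals $hH^{1-v}(Qy)^v$, and is attained at $w=(1-v)Qy/(vH)$. By induction, for every $w_k>0$,
\begin{equation}\label{eq:opt}
\min_{w_1,\dots,w_{k-1}>0}\Big\{(Qw_1)^v+Q\sum_{j=2}^kw_jw_{j-1}^{v-1}\Big\}=H_k(Q)\,w_k^v,
\end{equation}
and the minimizer satisfies $w_{j-1}/w_j=(1-v)Q/(vH_{j-1}(Q))$.

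\smallskip
\noindent{\it Step 2: Proof of (i).} By Hoeffding's inequality, $g_N(R)\le g_\infty+\ep\Delta$ outside an event of probability $e^{-cN/R^2}$. Suppose that this inequality holds, that $U_k\ge g_\infty+\Delta$, and that $bS\le K_k\Delta^v$. We show that $bS\ge(1-\ep)K_k\Delta^v$. For all finite $x>0$,
$$
g_N(x)\le g_N(R)+\frac{F^2}{N}x^{1-v}S\le g_\infty+\ep\Delta+CR^{-3}x^{1-v}.
$$
If $k\ge2$, the choice $x=U_{k-1}$ gives $U_{k-1}^{1-v}\ge cR^3$, so that $U_{k-1}>R$. The choice $x=U_j$ then gives $U_{j+1}/U_j\le C/R\le\ep$ for all $1\le j<k$.

Split $[R,\infty)$ into the layers $I_j=[U_j,U_{j-1})$ for $1\le j<k$, and $I_k=[R,U_{k-1})$. Set $w_j=U_j$ for $j<k$, $w_k=\Delta$ and $Q=(1-\ep)N/F^2$. The sum of the $Y(q)$ lying in $I_j$ equals $N(U_j-U_{j+1})/F^2$ if $j<k$, and $N(U_k-g_N(R))/F^2$ if $j=k$. In both cases it is at least $Qw_j$.

Since $y\mapsto y^v$ is subadditive, $I_1$ contributes at least $(Qw_1)^v$ to $S$. For $j\ge2$ we have $y^v\ge yw_{j-1}^{v-1}$ on $I_j$, so this layer contributes at least $Qw_jw_{j-1}^{v-1}$. By \eqref{eq:opt}, $bS\ge bH_k(Q)\Delta^v\ge(1-\ep)K_k\Delta^v$.

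\smallskip
\noindent{\it Step 3: Proof of (ii).} Now let $Q=N/F^2$ and $w_k=\Delta$, and let $(w_j)$ be the minimizer in \eqref{eq:opt}. Uniformly in $2\le j\le k$, we have $w_{j-1}/w_j\ge cR^3$ and $Qw_j/w_{j-1}\ge cN^v$. Fix $\rho<1$ with $\rho^{-1}<1+\ep$, and set
$$
\nu_j=\Big\lceil\frac{Qw_j}{\rho w_{j-1}}\Big\rceil\quad(2\le j\le k),\qquad\nu=1+\nu_2+\dots+\nu_k.
$$
By \eqref{eq:opt}, $\sum_{j\ge2}\nu_jw_{j-1}^v\le CK_k$. Since the $w_{j-1}$ tend to infinity uniformly, $\nu\ll K_k$.

Let $E$ be the event that $Y(1)\ge Qw_1$, that the next $\nu_2$ variables lie in $[\rho w_1,w_1)$, that the next $\nu_3$ lie in $[\rho w_2,w_2)$, and so on. Condition (H) implies $\PP(\rho y\le Y<y)\ge e^{-by^v}$ for large $y$. Therefore
$$
-\ln\PP(E)\le(1+o(1))\,b(Qw_1)^v+b\sum_{j=2}^k\nu_jw_{j-1}^v\le(\rho^{-1}+o(1))K_k\Delta^v.
$$
On $E$, the first $\nu$ variables exceed $L$ and $U_1\ge w_1$. If $U_{j-1}\ge w_{j-1}$, the $j$\textsuperscript{th} group is counted in $g_N(U_{j-1})$, so that $U_j\ge w_j$. At the last step the variables smaller than $L$ are counted as well, which gives $U_k\ge\Delta+g_N(L)$.

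\smallskip
\noindent{\it Step 4: Conclusion.} For $0<b'<b$, condition (H) yields
\begin{equation}\label{eq:tailR}
\E\big[e^{b'Y^v}\1_{\{Y\ge R\}}\big]=o(R^{-3}).
\end{equation}
Hence $\E[e^{b'S}]\le e^{o(K_k)}$, and the upper bound in \eqref{eq:cascade} follows from (i) and Markov's inequality. For the lower bound, apply (ii) with $\Delta+\ep$ in place of $\Delta$, and with $L$ such that $g(L)>g_\infty-\ep$. Since $\nu\ll N$, conditionally on $E$ the variable $g_N(L)$ tends to $g(L)$ in probability. Thus $\PP(U_k\ge g_\infty+\Delta\,|\,E)\to1$, and it remains to let $\ep\to0$.
\end{proof}

\subsection{Supercritical case: $\mathbf{F>F_c}$}

In this subsection we assume (S), and we set
$$
s^2=\frac{\Var\big(F^2Y\1_{\{Y<x^*\}}\big)}{(1-M)^2}.
$$
Consider a precision $t=t_N>0$ such that $t\to0$ and $Nt^2\to\infty$. Under (H), let $k=k_N\ge1$ be any sequence such that
\begin{equation}\label{eq:k}
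N^{\ga_{k-1}}\ll Nt^2\ll N^{\ga_{k+1}}.
\end{equation}
One may take the smallest $k\ge1$ with $N^{\ga_k}\ge Nt^{2+v}$, since then $N^{\ga_{k+1}}\ge Nt^{(2+v)(1-v)}$. For $n\ge k$, define
\begin{equation}\label{eq:J}
J_N(n)=\inf_{g_\infty\le w<\infty}\Big\{K_k(w-g_\infty)^v+\frac{N}{2s^2}\big(x^*+t-g^{\circ(n-k)}(w)\big)_+^2\Big\}.
\end{equation}
Under (L), take $k=1$ and keep only $w=g_\infty$, that is $J_N(n)=N(x^*+t-x_n)_+^2/(2s^2)$. We can now state our main result.

\begin{theorem}\label{thm:main}
Assume Hypothesis \ref{hyp} and {\rm(S)}.
\begin{itemize}
\item[(a)] There exist $c,C>0$ such that for all $N\ge1$, all $n\ge j\ge1$ and all $t\in(0,1]$,
$$
\PP\big(|U_n-x^*|\ge t+CM^{n-j}\big)\le4e^{-cNt^2}+e^{-cN^{\ga_j}}.
$$
\item[(b)] Let $t=t_N$ and $k=k_N$ be as above. Then, uniformly in $n\ge k$,
$$
\ln\PP\big(|U_n-x^*|\ge t\big)=-J_N(n)+o(Nt^2).
$$
The same relation holds for the event $\{U_n\ge x^*+t\}$.
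\end{itemize}
\end{theorem}

For $n\le k$, both probabilities in (b) are $e^{-o(Nt^2)}$, because $U_n\ge U_k$ and $J_N(k)=0$ for large $N$. Every number of steps is thus covered. At the precision used in \eqref{eq:old}, the result takes a simple form.

\begin{corollary}\label{cor}
Let $0<\al<1/2$, let $d$ be the largest integer $j\ge0$ such that $\ga_j\le1-2\al$, and let $n=n_N>d$. Write $p_N=\PP(|U_n-x^*|\ge N^{-\al})$.
\begin{itemize}
\item[(i)] There exist $c,C$ such that $p_N\le5e^{-cN^{1-2\al}}$ whenever $n\ge\al\ln N/|\ln M|+C$.
\item[(ii)] Relation \eqref{eq:new} holds if and only if $n-\al\ln N/|\ln M|\to+\infty$.
\item[(iii)] If $\ga_d\ne1-2\al$ and $N^\al(x_{n-d}-x^*)\to a\in[0,\infty]$, then
$$
\lim_{N\to\infty}N^{2\al-1}\ln p_N=-\frac{(1-a)_+^2}{2s^2}.
$$
\end{itemize}
\end{corollary}

\begin{remark}
The two terms in \eqref{eq:J} correspond to two ways of keeping the threshold too high. The first is the cost of holding $U_k$ at the level $w$ by means of large coefficients. The second is the Gaussian cost of moving the fixed point by means of the ordinary ones. In case (iii), the first mechanism cancels exactly $d$ steps at negligible cost, which explains why $x_{n-d}$ appears in place of $x_n$. When $\ga_d=1-2\al$, the two costs have the same order and one keeps the infimum \eqref{eq:J}, with $k=d$. Taking $n=N+1$ shows that \eqref{eq:new} also holds for the final value $U_f$.
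\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $L>\max(L_0,g_\infty)$. If $U_j\le L$ and $\|D_N\|\le c't$, with $c'$ a small constant, then monotonicity, \eqref{eq:lin1} and Lemma \ref{lem:koenigs} give
$$
x^*-t/2\le g_N^{\circ n}(x^*)\le U_n\le g_N^{\circ(n-j)}(L)\le x^*+CM^{n-j}+t/2.
$$
Part (a) thus follows from Lemmas \ref{lem:emp} and \ref{lem:descent}. We divide the proof of (b) into five steps.

\smallskip
\noindent{\it Step 1: Reductions.} Set $V=Nt^2$. Under (H), \eqref{eq:k} implies
$$
N^{\ga_{k+1}-1}=(N^{\ga_{k-1}-1})^{(1-v)^2}\longrightarrow0,
$$
so Proposition \ref{prop:cascade} applies at all ranks up to $k+1$. It suffices to treat an arbitrary sequence $n=n_N\ge k$. Passing to subsequences, we may assume that
$$
K_k/V\to\ka\in[0,\infty]\quad\mbox{and}\quad M^{n-k}/t\to r\in[0,\infty],
$$
and that either $k=1$ for all $N$, or $k\ge2$ for all $N$. Under (L) we set $\ka=\infty$. Let $I(w)=\ka(w-g_\infty)^v$ for $w>g_\infty$, and $I(g_\infty)=0$.

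Suppose that $r<\infty$. Then $n-k\to\infty$, and $(g^{\circ(n-k)}(w)-x^*)/t\to r\Psi(w)$ uniformly by Lemma \ref{lem:koenigs}. Since $\Psi$ is continuous and bounded,
\begin{equation}\label{eq:Lambda}
\frac{J_N(n)}{V}\longrightarrow\Lambda=\inf_{g_\infty\le w<\infty}\Big\{I(w)+\frac{(1-r\Psi(w))_+^2}{2s^2}\Big\}\le\frac1{2s^2}.
\end{equation}
We shall prove the upper bound $-\Lambda$ for the two-sided event, and the lower bound $-\Lambda$ for the one-sided event.

The case $r=\infty$ follows from this. Indeed, $J_N(n)=0$ for large $N$ in that case. Let $n'\ge n$ be the largest integer with $M^{n'-k}\Psi(g_\infty)\ge t$. Along a subsequence, $n'$ falls within the previous case with $\Lambda=0$, and $U_n\ge U_{n'}$. From now on we assume $r<\infty$.

\smallskip
\noindent{\it Step 2: Linearization.} Set $Z=D_N(x^*)/(1-M)$. This is the average of $N$ independent copies of
$$
X=\frac{F^2Y\1_{\{Y<x^*\}}-x^*}{1-M},
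$$
which is bounded and centered with variance $s^2$. Thus \eqref{eq:mdp} applies to $Z$.

Let $\ep>0$, $L>g_\infty$ and $A\ge1$ be given. Choose $\delta\le\delta_0$ such that $4CA\sqrt\delta\le\ep/2$, where $C$ is the constant in \eqref{eq:lin2}. Consider a function $G\ge0$ such that $D=G-g$ satisfies
\begin{equation}\label{eq:good}
\|D\|\le2At\quad\mbox{and}\quad\omega_\delta(D)\le2A\sqrt\delta\,t.
\end{equation}
By \eqref{eq:lin2} and Lemma \ref{lem:koenigs}, for $N$ large we have, for all such $G$, all $w\in[x^*,L]$ and $i\in\{0,1\}$,
\begin{equation}\label{eq:exp}
\Big|G^{\circ(n-k-i)}(w)-x^*-trM^{-i}\Psi(w)-\frac{D(x^*)}{1-M}\Big|\le\ep t.
\end{equation}
This applies to $G=g_N$ on the event $\Omega_A=\{\|D_N\|\le At,\ \omega_\delta(D_N)\le A\sqrt\delta\,t\}$. Since $\PP(|Y-x^*|\le\delta)\le C\delta$, Lemma \ref{lem:emp} gives for $N$ large
\begin{equation}\label{eq:Omega}
\PP(\Omega_A^c)\le8e^{-cA^2V},\quad\mbox{with $c$ independent of $A$ and $\delta$.}
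\end{equation}

\smallskip
\noindent{\it Step 3: The two costs add up.} Let $W=\max(U_k,g_\infty)$. We claim that for $y\in[g_\infty,\infty)$ and $\zeta\in\R$,
\begin{equation}\label{eq:joint}
\limsup_{N\to\infty}\frac1V\ln\PP(W\ge y,\ Z\ge\zeta t)\le-I(y)-\frac{\zeta_+^2}{2s^2}.
\end{equation}
If $I(y)=0$, this follows from \eqref{eq:mdp}. If $I(y)=\infty$, it follows from \eqref{eq:cascade} under (H), and from the Chernoff bound $\PP(U_1\ge y)\le e^{-cN}$ under (L).

In the remaining case, $y>g_\infty$ and $K_k\asymp V$. With $R$ and $S$ as in Proposition \ref{prop:cascade}, we then have $R^{-3}\asymp t^2$. Let $0<b'<b$ and $\la=\zeta_+t/s^2$. Since $X<0$ on $\{Y\ge R\}$, relation \eqref{eq:tailR} gives
$$
\E\big[\exp\big(b'Y^v\1_{\{Y\ge R\}}+\la X\big)\big]\le\E[e^{\la X}]+o(R^{-3})=1+\frac{\la^2s^2}{2}+o(t^2).
$$
For $\ep'\in(0,1)$, Markov's inequality applied to $\exp(b'S+\la NZ)$ bounds the probability of $\{bS\ge(1-\ep')K_k(y-g_\infty)^v,\ Z\ge\zeta t\}$ by
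$$
\exp\Big(-V\Big[\frac{b'}{b}(1-\ep')I(y)+\frac{\zeta_+^2}{2s^2}+o(1)\Big]\Big).
$$
As $N/R^2\gg V$, we get \eqref{eq:joint} from Proposition \ref{prop:cascade}(i) by letting $b'\to b$ and $\ep'\to0$.

\smallskip
\noindent{\it Step 4: Upper bound.} Fix $\ep\in(0,1)$. Since $\Psi$ is uniformly continuous and $\Psi\circ g=M\Psi$, there is $\eta>0$ such that
$$
rM^{-1}\Psi(g(w)+2\eta)\le r\Psi(w)+\ep\qquad\mbox{for all }w\ge g_\infty.
$$
Choose $L\ge g_\infty+2\eta$ with $g(L)\ge g_\infty-\eta$. Then choose $A$ such that $cA^2>1/(2s^2)$ in \eqref{eq:Omega}, so that $\Omega_A^c$ can be neglected. The event $\{U_{k+1}>g_\infty+\eta\}$ can be neglected too. This follows from \eqref{eq:cascade} and $K_{k+1}\gg V$ under (H), and from the Chernoff bound under (L). We work outside these two events, with $N$ large.

By \eqref{eq:lin2}, $U_n\ge g_N^{\circ n}(x^*)\ge x^*+Z-\ep t$. Hence $U_n\le x^*-t$ forces $Z\le-(1-\ep)t$. By \eqref{eq:mdp}, the rate of this last event is $(1-\ep)^2/(2s^2)\ge(1-\ep)^2\Lambda$.

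For the upper deviations, note that $U_{k+1}\le g(W)+2\eta$. If $U_k\le L$, this is because $\|D_N\|\le At$. Otherwise it is because $U_{k+1}\le g_\infty+\eta\le g(L)+2\eta$. By monotonicity and \eqref{eq:exp} with $i=1$,
$$
U_n\le x^*+t\,(r\Psi(W)+2\ep)+Z.
$$
Choose $g_\infty=y_0<y_1<\dots<y_p=\infty$ such that $r\Psi(y_{l+1})\le r\Psi(y_l)+\ep$ for each $l$. If $U_n\ge x^*+t$, then for some $l<p$ we have
$$
W\ge y_l\quad\mbox{and}\quad Z\ge t\,(1-r\Psi(y_l)-3\ep).
$$
By \eqref{eq:joint}, each of these $p$ events has probability at most $\exp(-V(\Lambda-3\ep/s^2-o(1)))$. Letting $\ep\to0$, we obtain $\limsup V^{-1}\ln\PP(|U_n-x^*|\ge t)\le-\Lambda$.

\smallskip
\noindent{\it Step 5: Lower bound.} Fix $\ep\in(0,1)$ and a finite $y\ge g_\infty$ with $I(y)<\infty$. Choose $\eta>0$ such that $y-2\eta\ge x^*$ and $r\Psi(y-2\eta)\ge r\Psi(y)-\ep$. Choose $L>y$ with $g(L)\ge g_\infty-\eta$.

There is an event $E$, depending only on the first $\nu\ll V$ variables, on which these variables exceed $L$, and such that
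\begin{equation}\label{eq:E}
\ln\PP(E)\ge-(1+\ep)I(y)V-o(V),\qquad U_k\ge y-g_\infty+g_N(L)\ \mbox{ on }E.
\end{equation}
If $y>g_\infty$, then $\ka<\infty$ and this is Proposition \ref{prop:cascade}(ii). If $y=g_\infty$ and $k=1$, take $\nu=0$ and let $E$ be the whole space. If $y=g_\infty$ and $k\ge2$, apply Proposition \ref{prop:cascade}(ii) at rank $k-1$ with $\Delta=L$. It gives $U_{k-1}\ge L$, and its cost is $O(K_{k-1})=o(V)$.

Let $G$ be defined as $g_N$, but with the first $\nu$ terms of the sum removed. Then $G$ is independent of $E$, and $\|G-g_N\|\le F^2L\nu/N=o(t)$. On $E$, the functions $G$ and $g_N$ coincide on $[0,L]$. Set $\zeta=(1-r\Psi(y))_++2\ep$, and choose $A$ such that $cA^2>(\zeta+\ep)^2/(2s^2)$ in \eqref{eq:Omega}. Let $B$ be the event that $D=G-g$ satisfies \eqref{eq:good} and $D(x^*)\ge(1-M)\zeta t$.

For large $N$, the event $B$ contains $\Omega_A\cap\{Z\ge(\zeta+\ep)t\}$. By \eqref{eq:mdp} and \eqref{eq:Omega}, it follows that $\liminf V^{-1}\ln\PP(B)\ge-(\zeta+\ep)^2/(2s^2)$. On $E\cap B$, relation \eqref{eq:E} gives $U_k\ge y-2\eta$, and \eqref{eq:exp} with $i=0$ yields
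$$
U_n\ge G^{\circ(n-k)}(y-2\eta)\ge x^*+t\,(r\Psi(y)+\zeta-2\ep)\ge x^*+t.
$$
Since $E$ and $B$ are independent,
$$
\liminf_{N\to\infty}\frac1V\ln\PP(U_n\ge x^*+t)\ge-(1+\ep)I(y)-\frac{\big((1-r\Psi(y))_++3\ep\big)^2}{2s^2}.
$$
Letting $\ep\to0$ and optimizing over $y$ gives the lower bound $-\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), apply part (a) with $j=d+1$ and $t=N^{-\al}/2$. Now let $t=N^{-\al}$. In part (b) we may take $k=d+1$ if $\ga_d<1-2\al$, and $k=d$ otherwise. In the first case $\ka=\infty$ in \eqref{eq:Lambda}, so only $w=g_\infty$ matters. As $g^{\circ(n-k)}(g_\infty)=x_{n-d}$, this proves (iii). In both cases, the limit of $J_N(n)/V$ along a subsequence equals $1/(2s^2)$ if $r=0$. It is strictly smaller if $r>0$, as the choice $w=g_\infty$ shows. This proves (ii).
\end{proof}

For deviations of fixed size, the speed depends on the position of the level among the deterministic iterates.

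\begin{proposition}\label{prop:fixed}
Assume {\rm(H)} and {\rm(S)}. Fix $j\ge0$ and $y\in(x_{j+1},x_j)$, and let $w\in(g_\infty,\infty)$ solve $g^{\circ j}(w)=y$. If $n=n_N>j$ and $N^{\ga_n}\ll N$, then
$$
\ln\PP(U_n\ge y)\sim-K_{n-j}(w-g_\infty)^v.
$$
\end{proposition}

\begin{proof}
Let $0<\ep<w-g_\infty$ and $L>w+\ep$. By \eqref{eq:lin1} and Lemma \ref{lem:emp}, outside an event of probability $4e^{-cN}$ we have $g_N^{\circ j}(w-\ep)<y<g_N^{\circ j}(w+\ep)$. In that case $U_{n-j}\ge w+\ep$ implies $U_n\ge y$, which in turn implies $U_{n-j}\ge w-\ep$. Since $K_{n-j}\ll N$, it remains to apply \eqref{eq:cascade} and to let $\ep\to0$.
\end{proof}

\begin{remark}
The condition $N^{\ga_n}\ll N$ means that $(1-v)^n\ln N\to\infty$. Combining Proposition \ref{prop:fixed} with Theorem \ref{thm:main}(a), we see that under (H), for fixed $t>0$, the probability $\PP(|U_n-x^*|\ge t)$ is exponentially small in $N$ if and only if $n\ge\ln\ln N/|\ln(1-v)|-O(1)$.
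\end{remark}

\subsection{Subcritical case: $\mathbf{F<F_c}$}

The same tools strengthen \cite[Proposition 3.5]{LMRT}, where $\PP(U_n\ge N^{-\al})$ is bounded by the right hand side of \eqref{eq:old}.

\begin{proposition}
Let $F<F_c$. There exist $\rho<1$ and $c,C>0$ such that for all $N\ge1$ and $n\ge k\ge1$,
$$
\PP(U_n>C\rho^{n-k})\le Ce^{-cN^{\ga_k}}\quad\mbox{and}\quad\PP(U_f>0)\le Ce^{-cN}.
$$
\end{proposition}

\begin{proof}
Choose $\ell>0$ with $F^2\PP(Y<\ell)\le1/4$. By Hoeffding's inequality, outside an event of probability $e^{-cN}$, at most $N/(2F^2)$ variables are smaller than $\ell$. In that case
\begin{equation}\label{eq:zero}
g_N(x)\le x/2\qquad\mbox{for all }x\in[0,\ell].
\end{equation}
Let $\max(1/2,F^2/F_c^2)<\rho<1$ and $L>\max(L_0,g_\infty,\ell)$. Since $g(x)\le F^2x/F_c^2$, Lemma \ref{lem:emp} and \eqref{eq:zero} show that $g_N(x)\le\rho x$ on $[0,L]$, outside an event of probability $Ce^{-cN}$. If moreover $U_k\le L$, then $U_n\le L\rho^{n-k}$ and $U_f=0$. We conclude by Lemma \ref{lem:descent}, letting $k\to\infty$ for the second bound.
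\end{proof}

\subsection{Critical case: $\mathbf{F\approx F_c}$}

We now assume (C). Let $g_c=F_c^2m$, so that $g_c(x_c)=x_c$ and $g_c'(x_c)=1$, and set
$$
\chi=-\tfrac12g_c''(x_c)>0,\qquad s_c^2=\Var\big(F_c^2Y\1_{\{Y<x_c\}}\big).
$$
The linear recursion of Proposition \ref{prop:lin} is replaced here by the Riccati equation $\xi'=\mu-\chi\xi^2$, where $\mu\in\R$. Its solution starting from $+\infty$ is
$$
\Xi(\tau,\mu)=\sqrt{\mu/\chi}\,\coth\big(\tau\sqrt{\chi\mu}\big)=\frac{1}{\chi\tau}+\sum_{j\ge1}\frac{2\mu\tau}{\chi\mu\tau^2+\pi^2j^2},\qquad0<\tau<\tau_\mu,
$$
the series being valid for any sign of $\mu$. If $\mu\ge0$, then $\tau_\mu=\infty$ and $\Xi$ decreases to $\sqrt{\mu/\chi}$. If $\mu<0$, then $\tau_\mu=\pi/\sqrt{\chi|\mu|}$ and $\Xi$ decreases to $-\infty$.

The series shows that $\mu\mapsto\Xi(\tau,\mu)$ is an increasing bijection from $(-\pi^2/(\chi\tau^2),\infty)$ onto $\R$. We denote its inverse by $\xi\mapsto\theta(\tau,\xi)$, and we set $\theta(\infty,\xi)=\chi\xi_+^2$. Let $\Phi$ be the standard normal distribution function.

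\begin{theorem}\label{thm:crit}
Assume Hypothesis \ref{hyp} and {\rm(C)}. Let $0<\al\le1/4$, $t=N^{-\al}$ and $\la,\xi\in\R$. Suppose that
$$
F^2=F_c^2\,(1+\la t^2/x_c)\quad\mbox{and}\quad nt\to\tau\in(0,\infty],
$$
and write $\theta=\theta(\tau,\xi)$.
\begin{itemize}
\item[(a)] If $\al=1/4$, then
$$
\PP(U_n\le x_c+\xi t)\to\Phi\Big(\frac{\theta-\la}{s_c}\Big)\quad\mbox{and}\quad\PP(U_f=0)\to\Phi\Big(-\frac{\la}{s_c}\Big).
$$
\item[(b)] If $\al<1/4$, then
$$
\frac{\ln\PP(U_n>x_c+\xi t)}{N^{1-4\al}}\to-\frac{(\theta-\la)_+^2}{2s_c^2},\qquad
\frac{\ln\PP(U_n\le x_c+\xi t)}{N^{1-4\al}}\to-\frac{(\la-\theta)_+^2}{2s_c^2},
$$
and $N^{4\al-1}\ln\PP(U_f=0)\to-\la_+^2/(2s_c^2)$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $F=F_c$, and let $\mathcal N$ be a standard normal variable. Part (a) has three consequences. {\it(i)} The final threshold vanishes with probability tending to $1/2$. {\it(ii)} Conditionally on $U_f>0$, the variable $N^{1/4}(U_f-x_c)$ converges in law to $(s_c|\mathcal N|/\chi)^{1/2}$. {\it(iii)} Since $\theta(\tau,\xi)\to-\infty$ as $\tau\to0$, this precision cannot be reached in $o(N^{1/4})$ steps.
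\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Set $D=g_N-g_c=D_N+\la t^2g_c/x_c$ and $\mu_N=D(x_c)/t^2$. We show that the events of the theorem are essentially determined by $\mu_N$.

\smallskip
\noindent{\it Step 1: A good event.} Fix $k\ge1$ with $\ga_k>1-4\al$. Both $g_N$ and $U_k$ are nondecreasing in $F$. We can therefore choose $\ell<x_c<L$ for which \eqref{eq:zero} and Lemma \ref{lem:descent} apply uniformly in $F\le F_c+1$. Let $\Omega_A$ now be the event on which $U_k\le L$, relation \eqref{eq:zero} holds, and
$$
\|D\|\le At^2,\qquad\sup_{|x-x_c|\le\sqrt t}|D(x)-D(x_c)|\le At^{9/4}.
$$
The deterministic part of $D$ contributes $O(t^2)$ and $O(t^{5/2})$ to these two quantities. We apply Lemma \ref{lem:emp}, with $p\le C\sqrt t$ for the second one. For $A$ large, and then $N$ large, this gives
\begin{equation}\label{eq:Omegac}
\PP(\Omega_A^c)\le10\,e^{-cA^2Nt^4},\quad\mbox{with $c$ independent of $A$.}
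\end{equation}

\smallskip
\noindent{\it Step 2: Convergence to the Riccati flow.} Consider any deterministic sequence of samples in $\Omega_A$, indexed by a subsequence of values of $N$, along which $\mu_N\to\mu$. Set $\xi_j=(U_j-x_c)/t$. By Taylor's formula, uniformly for $y$ in bounded sets,
\begin{equation}\label{eq:euler}
\frac{g_N(x_c+ty)-x_c}{t}=y+t\big(\mu-\chi y^2+o(1)\big).
\end{equation}
By (C), there is $c_1>0$ such that $x-g_c(x)\ge2c_1(x-x_c)^2$ on $[\ell,L]$. Let $B>\sqrt{\mu_+/\chi}$ satisfy $c_1B^2\ge A$. Then
\begin{equation}\label{eq:drift}
\xi_{j+1}\le\xi_j-c_1t\,\xi_j^2\qquad\mbox{whenever }U_j\in[\ell,L]\mbox{ and }|\xi_j|\ge B.
\end{equation}
After step $k$, the sequence $(\xi_j)$ therefore spends at most $1+(c_1t2^iB)^{-1}$ steps in $[2^iB,2^{i+1}B]$, and only $O(\ln N)$ values of $i\ge0$ are relevant. Hence the first index $j_B$ with $\xi_{j_B}\le B$ satisfies
$$
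t\,j_B\le\frac{2}{c_1B}+o(1).
$$
Since $g_N$ is nondecreasing, \eqref{eq:euler} with $y=B$ also gives $\xi_{j_B}\ge B-O(t)$.

From the index $j_B$ on, \eqref{eq:euler} is an Euler scheme for the Riccati equation, with step $t$ and local error $o(t)$. Define $\sigma_B$ by $\Xi(\sigma_B,\mu)=B$. By the discrete Gronwall lemma, $\xi_{j_B+i}-\Xi(\sigma_B+it,\mu)\to0$ uniformly over those $i\ge0$ for which $\sigma_B+it$ lies in a given compact subset of $(0,\tau_\mu)$. Both $\sigma_B$ and $\limsup tj_B$ tend to $0$ as $B\to\infty$. Consequently,
\begin{equation}\label{eq:flow}
\xi_j\to\Xi(\tau',\mu)\qquad\mbox{whenever }jt\to\tau'\in(0,\tau_\mu).
\end{equation}

\smallskip
\noindent{\it Step 3: Large times.} We keep the same sequence of samples, and use the fact that $\xi_j$ is nonincreasing in $j$.

If $\mu<0$, then \eqref{eq:flow} shows that $\xi_n\to-\infty$ when $\tau\ge\tau_\mu$. It also shows that, for large $N$, the sequence $(\xi_j)$ goes below $-B$. By \eqref{eq:drift}, $(U_j)$ then goes below $\ell$, and \eqref{eq:zero} gives $U_f=0$.

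If $\mu\ge0$ and $\tau=\infty$, then \eqref{eq:flow} gives $\limsup\xi_n\le\sqrt{\mu/\chi}$. If $\mu>0$ and $0\le y<\sqrt{\mu/\chi}$, then \eqref{eq:euler} gives $g_N(x_c+ty)\ge x_c+ty$ for large $N$. By induction all the $U_j$, and thus $U_f$, are at least $x_c+ty$.

Together with \eqref{eq:flow}, these facts yield the following for large $N$, in all cases. We have $\xi_n>\xi$ if $\mu>\theta$, and $\xi_n<\xi$ if $\mu<\theta$. Likewise $U_f>0$ if $\mu>0$, and $U_f=0$ if $\mu<0$.

\smallskip
\noindent{\it Step 4: Conclusion.} On $\Omega_A$ we have $|\mu_N|\le A$, so that every sequence of samples in $\Omega_A$ has a subsequence to which Steps 2 and 3 apply. It follows that for each $\ep>0$ and all large $N$, within $\Omega_A$,
\begin{gather*}
\{\mu_N\ge\theta+\ep\}\subset\{U_n>x_c+\xi t\}\subset\{\mu_N\ge\theta-\ep\},\\
\{\mu_N\ge\ep\}\subset\{U_f>0\}\subset\{\mu_N\ge-\ep\}.
\end{gather*}
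Now $t^2(\mu_N-\la)=D_N(x_c)$. Up to the factor $F^2/F_c^2\to1$, this is the average of $N$ independent copies of a bounded centered variable with variance $s_c^2$. We apply the central limit theorem if $\al=1/4$, and \eqref{eq:mdp} with $t^2$ in place of $t$ if $\al<1/4$. In view of \eqref{eq:Omegac}, letting $\ep\to0$ and $A\to\infty$ ends the proof.
\end{proof}

\section{Consequences for the implementation}\label{sec:impl}

The comments below are asymptotic consequences of our results; no simulation is reported.

\subsection{Number of steps}
By Corollary \ref{cor}, the precision $N^{-\al}$ requires $\al\ln N/|\ln M|+O(1)$ iterations. Table \ref{tab} compares the powers of $N$ in \eqref{eq:old} and \eqref{eq:new} for $\al=0.1$, and gives the number $d$ of steps which large coefficients can cancel. Sparse signals thus enjoy the same power as Gaussian ones, at the price of a bounded number of additional steps.

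\begin{table}[ht]
\begin{tabular}{l|cccccc}
$u$&0.1&0.5&1&2&3&4\\ \hline
Power of $N$ in \eqref{eq:old}&0.02&0.1&0.2&0.4&0.6&0.8\\
Exact power&0.8&0.8&0.8&0.8&0.8&0.8\\
Lost steps $d$&31&5&2&0&0&0
\end{tabular}
\medskip
\caption{Deviations of size $N^{-0.1}$ for several shapes $u$.}\label{tab}
\end{table}

\subsection{Initial threshold}
The lost steps come only from the choice $U_0=+\infty$. Assume (S), and start instead from a finite deterministic value $w\ge x^*$, for instance $w=g_\infty$ when the variance of the coefficients is known. If $n\to\infty$, $t\to0$ and $Nt^2\to\infty$, then \eqref{eq:lin2}, \eqref{eq:Omega} and \eqref{eq:mdp} give
$$
\ln\PP\big(|g_N^{\circ n}(w)-x^*|\ge t\big)=-\frac{N}{2s^2}\big(x^*+t-g^{\circ n}(w)\big)_+^2+o(Nt^2).
$$
This formula is the same under (H) and under (L), so that no step is lost.

\subsection{Choice of $F$}
One wants $F$ to be small, while avoiding the trivial outcome $U_f=0$. Under (C), Theorem \ref{thm:crit} shows that the choice
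$$
F^2=F_c^2\Big(1+\frac{s_c\,\Phi^{-1}(1-p)}{x_c\sqrt N}\Big)
$$
makes the probability of this outcome converge to any prescribed $p\in(0,1)$. This choice requires of the order of $N^{1/4}$ iterations, against $\ln N$ for the fixed values $1.05F_c$ and $1.15F_c$ used in \cite{LMRT}.

\end{document}
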